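\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\Ls}{\mathcal{L}^*_q}

\title{A Short Proof of the Ordering of Convergence Rates\\ for Gradient Flows of the KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed at which a gradient flow minimizes the Kullback-Leibler (KL) divergence on the probability simplex depends on the coordinates in which the gradient is taken.
Datar and Ay proved that the natural gradient flow converges with rate $2$, that the Euclidean flow in mixture coordinates is strictly faster, and that the Euclidean flow in exponential coordinates is strictly slower.
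We give a short, self-contained proof of their theorem, with all of its upper and lower bounds.
The proof uses only first derivatives of the loss and does not localize near the optimum.
One integration along the natural gradient flow compares the loss with the squared Euclidean error, after which each Euclidean flow is settled by one differentiation.
The resulting bounds hold from time zero for every initial distribution.
They show that the mixture flow has rate at least $4$ and the exponential flow has rate at most $1$.
The same argument covers affine changes of the dual coordinates and the reversed KL divergence.
\end{abstract}

\section{Introduction}\label{sec:intro}
Natural gradient methods measure steepest descent in the Fisher metric \citep{amari1998,martens2020}, and much is known about their continuous-time limits.
\citet{fujiwara1995} showed that the natural gradient flow of a canonical divergence follows a straight line in suitable affine coordinates.
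Rates of convergence have been obtained for policy optimization \citep{muller2022} and for Fisher-Rao flows of divergences (see, e.g., \citealp{domingo2023,carrillo2024,zhu2024}), and the length of the trajectories has been studied by \citet{sharon2026}.
This paper concerns the comparison with Euclidean gradient flows made by \citet{datar2025} for the KL divergence on a finite sample space.
Their main result, Theorem~3 of that paper, places the rate of the natural gradient flow strictly between the rates of the Euclidean flows in the exponential coordinates $\theta$ and the mixture coordinates $\eta$.

The original proof, which is the only one we know of, is based on strong convexity.
It bounds the Hessian of the loss in both charts using Legendre duality, proves compactness of sublevel sets in each chart, and applies two-sided gradient inequalities for smooth strongly convex functions.
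In the $\eta$ coordinates the required Hessian bound is only local.
That flow is therefore treated in two stages: a weaker rate and Pinsker's inequality bring it near the target, and the estimate is then restarted at an unspecified time $T$.
We avoid these steps by following the squared error $\lVert\eta-\eta_q\rVert^2$ along the $\eta$-gradient flow, instead of the loss.
Its decay is governed by the Fisher matrix, which satisfies the required bound on the whole simplex.

The ingredients have precedents.
Closest in technique is the work of \citet{bohara2025} on the reversed divergence in exponential families.
They integrate the Fisher form along a ray to obtain two-sided quadratic bounds on the loss, and use these to convert contraction of the error into decay of the loss for discrete-time gradient and natural gradient descent.
They work in one chart and do not derive the ordering of the three flows.
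The representation of the KL divergence as an integral of $\chi^2$-divergences, which is our identity \eqref{eq:integral} after a change of variable, is also known, as is its use to prove Pinsker's inequality (see \citealp{melbourne2018,nishiyama2020}).
Finally, \citet{datar2025} observe that the natural gradient flow is the Euclidean gradient flow of half the squared error, and \citet{zhu2024} uses a kernel version of that error as a Lyapunov function for the same flow.
We prove every inequality that we use. Our contributions are the following:
\begin{enumerate}
\item We derive the full statement of \citet[Theorem~3]{datar2025} from one Cauchy-Schwarz estimate on the Fisher matrix (Lemma~\ref{lem:fisher} and Theorem~\ref{thm:main}). The complete argument is in Appendices~\ref{app:fisher} and~\ref{app:main}.
\item With no extra work, the proof removes the waiting time $T$ and separates the three rates by the constants $1$, $2$ and $4$. The two outer constants are optimal when there are at least three outcomes (Proposition~\ref{prop:sharp}).
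\item We recover the two other continuous-time theorems of that paper by the same method. Their Theorem~4 holds with no $\varepsilon$ in the exponents (Theorem~\ref{thm:affine}), and their Theorem~9 holds with no smallness assumption on the initial loss (Theorem~\ref{thm:reverse}).
\end{enumerate}

\subsection*{Notation}
The Euclidean norm on $\mathbb{R}^n$ is $\lVert\cdot\rVert$, and $\mathbf{1}$ is the vector of ones.
For symmetric matrices, $P\preceq Q$ means that $v^TPv\le v^TQv$ for all $v$.
As in \citet{datar2025}, a function on the simplex keeps its name in every chart, and the argument indicates the variable of differentiation.
Thus $\nabla\mathcal{L}(\eta)$ and $\nabla\mathcal{L}(\theta)$ are the Euclidean gradients with respect to $\eta$ and $\theta$.

\section{Preliminaries on Dual Coordinates and Gradient Flows}\label{sec:prelim}
This section defines the two charts and computes the three flows. Background can be found in \citet{amari2016}.

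\subsection{Mixture and Exponential Coordinates}
For $n\ge1$, let $S_n=\{p\in\mathbb{R}^{n+1}: p_i>0,\ \sum_i p_i=1\}$.
The mixture and exponential coordinates of $p\in S_n$ are
\[
\eta_p=(p_1,\dots,p_n),\qquad
\theta_p=\Big(\log\frac{p_1}{p_{n+1}},\dots,\log\frac{p_n}{p_{n+1}}\Big).
\]
In the $\eta$ coordinates the Fisher metric has the matrix
$G(p)=\operatorname{diag}(1/p_1,\dots,1/p_n)+\mathbf{1}\mathbf{1}^T/p_{n+1}$, which is also the Jacobian $\partial\theta/\partial\eta$.
For $v\in\mathbb{R}^n$ we have
\begin{equation}\label{eq:form}
v^TG(p)v=\sum_{i=1}^{n+1}\frac{v_i^2}{p_i},\qquad\text{where } v_{n+1}:=-(v_1+\dots+v_n).
\end{equation}

\subsection{Euclidean and Natural Gradient Dynamics}
Fix a target $q\in S_n$. The loss and the error at $p$ are
\[
\Lq(p)=D(q\Vert p)=\sum_{i=1}^{n+1}q_i\log\frac{q_i}{p_i},\qquad x=\eta_p-\eta_q\in\mathbb{R}^n .
\]
In the first chart, $\partial\Lq/\partial\eta_i=q_{n+1}/p_{n+1}-q_i/p_i=(Gx)_i$, where $G=G(p)$.
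In the second, $\Lq(\theta)$ equals $\log(1+\sum_je^{\theta_j})-\eta_q^T\theta$ plus a constant, so $\partial\Lq/\partial\theta_i=p_i-q_i$.
Hence $\nabla\Lq(\eta)=Gx$ and $\nabla\Lq(\theta)=x$, and the natural gradient in the $\eta$ coordinates is $G^{-1}\nabla\Lq(\eta)=x$.
The three flows, each started at $p_0\in S_n$, and the derivatives of the loss along them are therefore
\begin{alignat}{3}
&\text{$\eta$-gradient flow:}\qquad & \dot\eta&=-Gx,\qquad & \tfrac{d}{dt}\Lq&=-\lVert Gx\rVert^2,\label{eq:eta}\\
&\text{$\theta$-gradient flow:} & \dot\theta&=-x, & \tfrac{d}{dt}\Lq&=-\lVert x\rVert^2,\label{eq:theta}\\
&\text{natural gradient flow:}\qquad & \dot\eta_{ng}&=-x, & \tfrac{d}{dt}\Lq&=-x^TGx.\label{eq:ng}
\end{alignat}
In each line, $x$ and $G$ are evaluated at the current point of that flow.

We use two elementary facts about differential equations.
First, a solution of a smooth autonomous equation that remains in a compact subset of its domain exists for all $t\ge0$.
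Second, for a differentiable scalar function $u$,
\begin{equation}\label{eq:scalar}
-bu\le\dot u\le-au\quad\Longrightarrow\quad u(0)e^{-bt}\le u(t)\le u(0)e^{-at}\qquad(t\ge0),
\end{equation}
because $e^{bt}u$ is nondecreasing and $e^{at}u$ is nonincreasing.

\section{Convergence Analysis of the Three Flows}\label{sec:main}
We first record the statement to be proved.
Theorem~3 of \citet{datar2025} asserts that there are positive constants, with $m_\theta\le L_\theta<1<m_\eta\le L_\eta$, for which
\begin{alignat}{2}
c_\eta e^{-2L_\eta t}&\le\Lq(\eta(t))\le\bar c_\eta e^{-2m_\eta t}\le\bar c_\eta e^{-2t}\qquad&&\text{for all }t\ge T,\label{eq:DA1}\\
c_\theta e^{-2t}\le c_\theta e^{-2L_\theta t}&\le\Lq(\theta(t))\le c_\theta e^{-2m_\theta t}&&\text{for all }t\ge0,\label{eq:DA2}\\
c_1e^{-2t}&\le\Lq(\eta_{ng}(t))\le c_2e^{-2t}&&\text{for all }t\ge0,\label{eq:DA3}
\end{alignat}
and that $T=0$ is allowed when the initial loss is small enough.
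It is implicit that $p_0\neq q$, since otherwise the loss vanishes identically along each flow.
The only preparation we need is the following estimate.

\begin{lemma}[Bounds on the Fisher matrix]\label{lem:fisher}
For every $p\in S_n$,
\[
2I\preceq G(p)\preceq\frac{n+1}{\min_i p_i}\,I .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:fisher}.
\end{proof}

\begin{theorem}[Global ordering of the rates]\label{thm:main}
Let $p_0,q\in S_n$ be distinct, let $h=-\sum_{i=1}^{n+1}q_i\log[p_0]_i$ be the initial cross-entropy, and put
\[
\delta=e^{-h/\min_iq_i},\qquad \Lambda=\frac{n+1}{\delta}>2,\qquad V_0=\lVert\eta_{p_0}-\eta_q\rVert^2,\qquad \ell_0=\Lq(p_0).
\]
Then $\ell_0\ge V_0>0$, and the solutions of \eqref{eq:eta}, \eqref{eq:theta} and \eqref{eq:ng} exist for all $t\ge0$ and satisfy
\begin{itemize}
\item[(i)] $V_0\,e^{-2\Lambda t}\le\Lq(\eta(t))\le\frac{\Lambda}{2}V_0\,e^{-4t}$,
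\item[(ii)] $\ell_0\,e^{-t}\le\Lq(\theta(t))\le\ell_0\,e^{-2t/\Lambda}$,
\item[(iii)] $V_0\,e^{-2t}\le\Lq(\eta_{ng}(t))\le\frac{\Lambda}{2}V_0\,e^{-2t}$.
\end{itemize}
In particular, \eqref{eq:DA1}--\eqref{eq:DA3} hold for every $T\ge0$ with
\[
m_\eta=2,\quad L_\eta=\Lambda,\quad m_\theta=\tfrac1\Lambda,\quad L_\theta=\tfrac12,\quad
c_\eta=c_1=V_0,\quad \bar c_\eta=c_2=\tfrac\Lambda2V_0,\quad c_\theta=\ell_0 .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

An example shows why the choice of Lyapunov function matters.
Let $q=(0.1,0.1,0.8)$ and $p=(0.4,0.4,0.2)$.
The second derivative of $\Lq(\eta)$ at $p$ in the direction $(1,-1)/\sqrt2$ is $0.1/0.4^2=5/8$.
An argument that needs the Hessian to exceed $I$ must therefore wait until the flow has left such points behind.
The error, however, obeys the exact equation $\dot x=-Gx$, and $G\succeq2I$ holds at $p$ as it does everywhere else.

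The constant $\Lambda$ was chosen to be explicit, and it is usually far from the best one.
The proof is unchanged if $2$ and $\Lambda$ are replaced by the extreme eigenvalues of $G$ over the initial sublevel set.
Among constants that are independent of $q$ and $p_0$, the values $m_\eta=2$ and $L_\theta=\frac12$ cannot be improved.

\begin{proposition}[Optimality of the uniform constants]\label{prop:sharp}
Let $n\ge2$.
For each $m_\eta>2$ there are distinct $p_0,q\in S_n$ for which \eqref{eq:DA1} fails for every choice of the other constants.
The same is true of \eqref{eq:DA2} for each $L_\theta<\frac12$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Convergence Rates After an Affine Change of Coordinates}
The charts $\theta$ and $\eta$ are dual with respect to the convex conjugate functions $\psi(\theta)=\log(1+\sum_je^{\theta_j})$ and $\varphi(\eta_p)=\sum_{i=1}^{n+1}p_i\log p_i$.
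For a symmetric invertible matrix $A$, the charts $\bar\theta=A^{-1}\theta$ and $\bar\eta=A\eta$ are dual with respect to the conjugate pair $\psi(A\bar\theta)$ and $\varphi(A^{-1}\bar\eta)$.
Theorem~4 of \citet{datar2025} uses a transformation of this kind to produce the rates $2c$ and $2/c$, for large times and up to an arbitrarily small error in the exponent.
Our argument gives these rates exactly.

\begin{theorem}[Exact rates in rescaled dual coordinates]\label{thm:affine}
Let $p_0,q\in S_n$ be distinct, let $c>0$, and take $A=(G(q)/c)^{1/2}$.
Then $\nabla^2\Lq(\bar\eta_q)=[\nabla^2\Lq(\bar\theta_q)]^{-1}=cI$.
Moreover, there is $C\ge1$ such that the flows $\dot{\bar\eta}=-\nabla\Lq(\bar\eta)$ and $\dot{\bar\theta}=-\nabla\Lq(\bar\theta)$ started at $p_0$ satisfy, for all $t\ge0$,
\[
C^{-1}e^{-2ct}\le\Lq(\bar\eta(t))\le Ce^{-2ct},\qquad
C^{-1}e^{-2t/c}\le\Lq(\bar\theta(t))\le Ce^{-2t/c}.
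\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:affine}.
\end{proof}

\section{Conclusions and Outlook}
The ordering found by Datar and Ay comes from the inequality $G\succeq2I$.
Along the $\eta$-gradient flow, this inequality makes the squared error decay with rate at least $4$.
Integrated along the natural gradient flow, it shows that the squared error is at most the loss.
Since the $\theta$-gradient flow dissipates the loss at a speed equal to the squared error, its rate is at most $1$.
Convexity of the loss plays no part, so the argument also applies globally to the reversed divergence, which is not convex in $\theta$ (Appendix~\ref{app:reverse}).

We have treated continuous time only.
The discrete-time results of \citet{datar2025} concern linearized iterations, whereas the nonlinear $\eta$-iteration has the exact form $x(k+1)=(I-\alpha G)x(k)$, with $G$ evaluated at the current iterate.
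It would be interesting to know how much of their robustness analysis can be carried out in this form.

\begin{thebibliography}{99}

\bibitem[Amari(1998)]{amari1998}
S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem[Amari(2016)]{amari2016}
S.~Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.

\bibitem[Bohara and Esposito(2025)]{bohara2025}
S.~Bohara and A.~R. Esposito. Geometric convergence analysis of variational inference via Bregman divergences. arXiv:2510.15548, 2025.

\bibitem[Carrillo et~al.(2024)]{carrillo2024}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei. Fisher-Rao gradient flow: Geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.

\bibitem[Datar and Ay(2025)]{datar2025}
A.~Datar and N.~Ay. Convergence properties of natural gradient descent for minimizing KL divergence. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2504.19259.

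\bibitem[Domingo-Enrich and Pooladian(2023)]{domingo2023}
C.~Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow. arXiv:2302.12229, 2023.

\bibitem[Fujiwara and Amari(1995)]{fujiwara1995}
A.~Fujiwara and S.~Amari. Gradient systems in view of information geometry. \emph{Physica D}, 80(3):317--327, 1995.

\bibitem[Martens(2020)]{martens2020}
J.~Martens. New insights and perspectives on the natural gradient method. \emph{Journal of Machine Learning Research}, 21(146):1--76, 2020.

\bibitem[Melbourne et~al.(2018)]{melbourne2018}
J.~Melbourne, S.~Talukdar, S.~Bhaban, M.~Madiman, and M.~V. Salapaka. The differential entropy of mixtures: New bounds and applications. arXiv:1805.11257, 2018.

\bibitem[M\"uller and Mont\'ufar(2022)]{muller2022}
J.~M\"uller and G.~Mont\'ufar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105, 2022.

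\bibitem[Nishiyama and Sason(2020)]{nishiyama2020}
T.~Nishiyama and I.~Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197, 2020.

\bibitem[Sharon and Kuhnle(2026)]{sharon2026}
G.~Sharon and A.~Kuhnle. How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv:2610.07228, 2026.

\bibitem[Zhu(2024)]{zhu2024}
J.-J. Zhu. Inclusive KL gradient flows: Otto-Wasserstein, Fisher-Rao-Gaussian, and local-estimator dynamics. arXiv:2411.00214, 2024.

\end{thebibliography}

\appendix

\section{Gradient Flows for the Reversed Divergence}\label{app:reverse}
We keep $q$ as the target and put $\Ls(p)=D(p\Vert q)$ and $y=\theta_p-\theta_q$.
Differentiation gives
\[
\frac{\partial\Ls}{\partial\eta_i}=\log\frac{p_i}{q_i}-\log\frac{p_{n+1}}{q_{n+1}}=y_i .
\]
Since $\partial\theta/\partial\eta=G$, we have $\nabla\Ls(\theta)=G^{-1}y$, and the Fisher matrix in the $\theta$ coordinates is $G^{-1}$.
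The two Euclidean flows and the natural gradient flow of $\Ls$ are thus
\begin{equation}\label{eq:revflows}
\dot\eta=-y,\qquad\dot\theta=-G^{-1}y,\qquad\dot\theta_{ng}=-y .
\end{equation}
The next result extends Theorem~9 of \citet{datar2025} to arbitrary initial distributions.
For a precise asymptotic expansion in case (iii), see \citet{domingo2023}.

\begin{theorem}[Global ordering for the reversed divergence]\label{thm:reverse}
Let $p_0,q\in S_n$ be distinct, and put $W_0=\lVert\theta_{p_0}-\theta_q\rVert^2$ and $\ell_0^*=\Ls(p_0)$.
There is $M>2$ such that the flows \eqref{eq:revflows} started at $p_0$ exist for all $t\ge0$ and satisfy
\begin{itemize}
\item[(i)] $\ell_0^*\,e^{-2Mt}\le\Ls(\eta(t))\le\ell_0^*\,e^{-4t}$,
\item[(ii)] $\frac{W_0}{2M}\,e^{-t}\le\Ls(\theta(t))\le\frac{W_0}{4}\,e^{-2t/M}$,
\item[(iii)] $\frac{W_0}{2M}\,e^{-2t}\le\Ls(\theta_{ng}(t))\le\frac{W_0}{4}\,e^{-2t}$.
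\end{itemize}
\end{theorem}
\begin{proof}
In terms of $y$, the flows read $\dot y=-Gy$, $\dot y=-G^{-1}y$ and $\dot y=-y$.
None of them increases $\lVert y\rVert$, so solutions starting in the compact set $B=\{p:\lVert y\rVert^2\le W_0\}$ remain there and exist for all $t\ge0$.
By Lemma~\ref{lem:fisher}, there is $M>2$ with $\frac1MI\preceq G^{-1}\preceq\frac12I$ on $B$.
Let $p(t)$ be the natural gradient flow from a point $p\in B$ with error $y$. Its error is $e^{-t}y$, so it tends to $q$, and
\begin{equation}\label{eq:revcompare}
\Ls(p)=\int_0^\infty e^{-2t}\,y^TG(p(t))^{-1}y\,dt\in\Big[\frac{\lVert y\rVert^2}{2M},\ \frac{\lVert y\rVert^2}{4}\Big].
\end{equation}
Applying this at each point of the natural gradient flow from $p_0$ gives (iii).
Along the $\eta$-gradient flow, $\frac{d}{dt}\Ls=-\lVert y\rVert^2$ lies between $-2M\Ls$ and $-4\Ls$, so \eqref{eq:scalar} gives (i).
Along the $\theta$-gradient flow, $\frac{d}{dt}\lVert y\rVert^2=-2y^TG^{-1}y$ lies between $-\lVert y\rVert^2$ and $-\frac2M\lVert y\rVert^2$, so \eqref{eq:scalar} and \eqref{eq:revcompare} give (ii).
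\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}
\begin{proof}
Let $v\in\mathbb{R}^n$, define $v_{n+1}$ as in \eqref{eq:form}, and put $\sigma=\sum_{i=1}^{n+1}|v_i|$.
The $n+1$ numbers $v_i$ sum to zero, so $2|v_i|\le\sigma$ for each $i$. Hence
\[
2\lVert v\rVert^2\le\sigma^2\le\sum_{i=1}^{n+1}\frac{v_i^2}{p_i}\le\frac{n+1}{\min_ip_i}\,\lVert v\rVert^2 .
\]
The second inequality is Cauchy-Schwarz with $\sum_ip_i=1$, and the third uses $v_{n+1}^2\le n\lVert v\rVert^2$.
By \eqref{eq:form}, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $K=\{p\in S_n:\Lq(p)\le\ell_0\}$.
For $p\in K$ and each $i$ we have $-q_i\log p_i\le-\sum_jq_j\log p_j\le h$, so $p_i\ge\delta$.
Thus $K$ lies in a compact subset of $S_n$, and Lemma~\ref{lem:fisher} gives
\begin{equation}\label{eq:GK}
2I\preceq G\preceq\Lambda I\qquad\text{on }K.
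\end{equation}
By \eqref{eq:eta}--\eqref{eq:ng}, none of the flows increases the loss.
Solutions starting in $K$ therefore remain in $K$ and exist for all $t\ge0$.

\emph{The natural gradient flow.}
Let $p(t)$ solve \eqref{eq:ng} from any point $p\in K$ with error $x$.
Its error at time $t$ is $e^{-t}x$, so $\Lq(p(t))\to\Lq(q)=0$.
Integrating the derivative of the loss in \eqref{eq:ng} gives
\begin{equation}\label{eq:integral}
\Lq(p)=\int_0^\infty e^{-2t}\,x^TG(p(t))\,x\,dt ,
\end{equation}
and then \eqref{eq:GK} yields
\begin{equation}\label{eq:compare}
\lVert x\rVert^2\le\Lq(p)\le\frac\Lambda2\lVert x\rVert^2\qquad\text{for all }p\in K.
\end{equation}
In particular $\ell_0\ge V_0>0$.
Along the flow from $p_0$ the squared error is $V_0e^{-2t}$, so \eqref{eq:compare} proves (iii).

\emph{The $\eta$-gradient flow.}
By \eqref{eq:eta} and \eqref{eq:GK}, the derivative $\frac{d}{dt}\lVert x\rVert^2=-2x^TGx$ lies between $-2\Lambda\lVert x\rVert^2$ and $-4\lVert x\rVert^2$.
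Hence $V_0e^{-2\Lambda t}\le\lVert x(t)\rVert^2\le V_0e^{-4t}$ by \eqref{eq:scalar}, and \eqref{eq:compare} proves (i).

\emph{The $\theta$-gradient flow.}
By \eqref{eq:theta} and \eqref{eq:compare}, the derivative $\frac{d}{dt}\Lq=-\lVert x\rVert^2$ lies between $-\Lq$ and $-\frac2\Lambda\Lq$.
Now \eqref{eq:scalar} proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $0<\varepsilon<a<\frac12$. Choose $q\in S_n$ with $q_1=q_2=a$, and put $p_0=q+\varepsilon(1,-1,0,\dots,0)$.

Along the $\eta$-gradient flow, $u=p_1-p_2=x_1-x_2$ satisfies $u(0)>0$ and
\[
\dot u=\frac a{p_1}-\frac a{p_2}=-\frac{a}{p_1p_2}\,u .
\]
The flow converges to $q$, so $t^{-1}\log u(t)\to-1/a$.
By \eqref{eq:compare} we have $\Lq\ge\lVert x\rVert^2\ge u^2/2$, and so \eqref{eq:DA1} forces $m_\eta\le1/a$.

In \eqref{eq:DA2}, setting $t=0$ forces $c_\theta=\ell_0$.
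Comparing derivatives at $t=0$ by means of \eqref{eq:theta} then gives
\[
L_\theta\ge\frac{V_0}{2\ell_0}=\frac{\varepsilon^2}{-a\log(1-\varepsilon^2/a^2)},
\]
and the right side tends to $a$ as $\varepsilon\to0$.
Both claims follow by taking $a$ close to $\frac12$ and $\varepsilon$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}
\begin{proof}
Put $\bar x=Ax$ and $\bar G=A^{-1}GA^{-1}=\partial\bar\theta/\partial\bar\eta$, so that $\bar G(q)=cI$.
The chain rule gives $\nabla\Lq(\bar\eta)=\bar G\bar x$ and $\nabla\Lq(\bar\theta)=\bar x$.
Differentiating at $q$, where $\bar x=0$, gives the Hessians $cI$ and $c^{-1}I$.

Neither flow increases the loss, so both remain in $K$ and exist for all $t\ge0$.
By \eqref{eq:GK} and \eqref{eq:compare}, the eigenvalues of $\bar G$ and the ratio $\Lq/\lVert\bar x\rVert^2$ lie between positive constants on $K\setminus\{q\}$.
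We have $\frac{d}{dt}\lVert\bar x\rVert^2=-2\bar x^T\bar G\bar x$ along the $\bar\eta$-flow and $\frac{d}{dt}\Lq=-\lVert\bar x\rVert^2$ along the $\bar\theta$-flow.
By \eqref{eq:scalar}, in both cases $\bar x(t)$ never vanishes and decays exponentially.

The matrix $\bar G$ is Lipschitz on the compact convex set $\{p\in S_n:\min_ip_i\ge\delta\}$, which contains $K$ and hence $q$.
Uniformly on $K$ we therefore have $\bar G=cI+O(\lVert\bar x\rVert)$.
Since $x^TGx=\bar x^T\bar G\bar x$, identity \eqref{eq:integral} gives $\Lq=\big(\frac c2+O(\lVert\bar x\rVert)\big)\lVert\bar x\rVert^2$.
Along the $\bar\eta$-flow and the $\bar\theta$-flow, respectively, it follows that
\[
\frac{d}{dt}\log\lVert\bar x\rVert^2=-2c+O(\lVert\bar x\rVert),\qquad
\frac{d}{dt}\log\Lq=-\frac2c+O(\lVert\bar x\rVert).
\]
The error terms are integrable over $[0,\infty)$.
Integrating, and using the bounds on $\Lq/\lVert\bar x\rVert^2$ in the first case, proves the theorem.
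\end{proof}

\end{document}
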